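# THE DECISION REGIONS OF THE GOLD-MINING EQUATION AND OF ITS CONTINUOUS VERSION

Claude

*Autonomous unpublished manuscript*

**Summary:** We determine which sets can be decision regions of the gold-mining equation with random outcomes, on any range of states in which the ratios of the mines are bounded. With two choices the regions are separated monotonically. With three choices and sufficiently many outcomes, every closed set of directions is a decision region, already for two mines. One line segment of equations produces all these sets, and rational coefficients produce exactly the effectively closed ones. In the continuous version, with unlimited time and linear utility, the regions are always simple: for any number of mines and choices, a homeomorphism of the open simplex carries them onto the convex regions of the gain-to-risk rule.

**TABLE OF CONTENTS**

1. Introduction
2. Mathematical Formulation
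3. The Two-choice Problem
4. Three or More Choices
5. Arbitrary Linear Returns
6. A Recurrence Which Recognizes Open Sets
7. A System of Registers
8. Reduction to One Equation
9. The Solution along an Orbit
10. Proof of Theorem 2
11. Some Consequences
12. The Continuous Version
13. General Remarks

## §1. Introduction.

This paper concerns the form of the optimal policy for the functional equation

$$f(x)=\max_{1\le i\le S} f_i(x),\qquad f_i(x)=\sum_{j=1}^{R}p_{ij}\big[\,r_{ij}\cdot x+f(x-r_{ij}\circ x)\,\big], \tag{1.1}$$

where $\circ$ is the coordinatewise product and

$$\text{(a) } x\in[0,\infty)^n,\qquad \text{(b) } r_{ij}\in[0,1]^n,\qquad \text{(c) } p_{ij}\ge0,\quad 0<\sum_j p_{ij}<1. \tag{1.2}$$

There are $n$ mines, holding the amounts $x_1,\dots,x_n$, and a machine which can be used in $S$ ways. Under choice $i$ it survives and extracts the fractions $r_{ij}$ with probability $p_{ij}$. With the remaining probability it breaks and the process ends. The function $f$ is the greatest expected yield. The cone $D_i=\{f_i=f\}$ is the *decision region* of choice $i$.

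Bellman and Lehman [1] solved (1.1) when each choice works its own mine. The optimal choice then maximizes the ratio of expected gain to probability of breakdown. We call this the *ratio rule*. An example of Karlin and Shapiro [2], with two mines, three choices and four sectors, shows that the rule fails when a choice works both mines. Bellman and Lehman therefore introduced a continuous version, and found at most three sectors in its three-choice case. This leaves two questions. How complicated can the regions of (1.1) be? Does the continuous version always remove the complication?

We begin with two choices. Here the advantage of one choice over the other is monotone in each $x_k$, so that two mines never give more than two sectors.

Our main result is that three choices destroy all structure. Restrict attention to states whose ratios $x_k/x_l$ are at most a given number. Every closed set of such directions is then the region of the first choice in some three-choice equation. More generally, every covering by $S-1$ closed sets is the decision diagram of an equation with $S\ge3$ choices, the last of which is used only outside the given range. The number $R$ of outcomes is large, but it depends only on $n$ and $S$, and a single real parameter selects the diagram. We also characterize the diagrams which occur with rational coefficients. Both results carry over to discounted bandit problems whose arms depend on a common unknown hypothesis.

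We then turn to the continuous version, for expected yield over unlimited time. For any number of mines and choices, its diagram on the open simplex is a homeomorphic image of the diagram of the ratio rule.

The nearest precedent for the main result is the theorem of Boldrin and Montrucchio [7] that every sufficiently smooth map is the optimal policy of some concave discounted problem. There the return function is built from the desired map. Here the returns are linear and only one number is varied. Undecidability for partially observed processes is proved in [8]. Programs and linear recurrences are encoded in optimal values in [9] and [10], and aperiodic optimal policies for a recurrence related to ours are found in [11]. These papers do not characterize decision regions. We borrow the coding of stacks from Siegelmann and Sontag [12], and the interchange identity of §3 from the literature on two-armed bandits, cf. [4]–[6].

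## §2. Mathematical Formulation.

Write $|x|=\sum x_k$ and $t^+=\max(t,0)$, and let $e_k$ be the unit vectors. Since the regions are cones, we study them on

$$\Sigma=\{x:\ |x|=1,\ \text{all } x_k>0\},\qquad \Sigma_M=\{x\in\Sigma:\ x_k\le Mx_l\ \text{for all }k,l\}.$$

Let $\mathcal H$ be the Banach space of continuous functions on the orthant which are homogeneous of degree one, with norm $\sup |g(x)|/|x|$. We use operators given by finite sums

$$Pg(x)=\sum_j c_j\,g(d_j\circ x),\quad d_j\ge0,\qquad \|P\|=\max_k\sum_j|c_j|\,d_{jk}. \tag{2.1}$$

We call $\|P\|$ the *size* of $P$. It bounds the operator norm and is submultiplicative. Any two such operators commute.

If the $\ell_i$ are linear functions and every $\|P_i\|<1$, the equation

$$g=\max_i\,(\ell_i+P_ig) \tag{2.2}$$

has a unique solution in $\mathcal H$, and successive approximations converge to it geometrically from any starting point. This is the contraction principle, and it does not require the $c_j$ to be positive. The decision regions of (2.2) are defined as before, and are closed. Equation (1.1) is a special case. We denote by $P_{ik}$ the factor by which $P_i$ multiplies the function $x_k$.

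A set is *effectively closed* if some algorithm lists a family of open boxes with rational vertices whose union is its complement. If the data of (2.2) are rational, the successive approximations from zero are rational piecewise linear functions with known error bounds. We can then list boxes exhausting the set where choice $i$ is strictly inferior. Hence the regions of a rational equation are effectively closed.

## §3. The Two-choice Problem.

The return from using choice $i$ forever is $\sum_k v_{ik}x_k$, where $v_{ik}=\ell_i(e_k)/(1-P_{ik})$.

**Theorem 1.** *Consider (2.2) with two choices and with operators having nonnegative coefficients. The difference $\Delta=(\ell_1+P_1g)-(\ell_2+P_2g)$ is strictly increasing in $x_k$, independent of $x_k$, or strictly decreasing in $x_k$, according as $v_{1k}-v_{2k}$ is positive, zero, or negative. For $n=2$, either one choice is optimal everywhere or a single ray separates the two regions.*

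Proof: Start the successive approximations at $g_0=\sum v_{2k}x_k$, and let $\Delta_N$ be the difference of the two terms whose maximum is $g_N$. Then $g_N$ is the second term plus $\max(\Delta_N,0)$, and also the first term minus $\min(\Delta_N,0)$. Substitute the former expression under $P_1$ and the latter under $P_2$. Since $P_1P_2=P_2P_1$, we obtain

$$\Delta_{N+1}=\lambda+P_1\max(\Delta_N,0)+P_2\min(\Delta_N,0),\qquad \lambda=(1-P_2)\ell_1-(1-P_1)\ell_2. \tag{3.1}$$

The coefficient of $x_k$ is $(1-P_{1k})(v_{1k}-v_{2k})$ in $\Delta_1$, and is $1-P_{2k}$ times this in $\lambda$. By induction, $\Delta_{N+1}-\lambda$ is weakly monotone in $x_k$ in the stated direction, and is independent of $x_k$ if $v_{1k}=v_{2k}$. The same is true of $\Delta-\lambda$. This proves the first assertion, and the second follows since $\Delta(0)=0$. ∎

Suppose that there are two mines and that each choice works only its own, with positive expected yield. The induction then applies also to the starting point $g_0=0$. The $N$-stage process therefore has two regions for every $N$, as conjectured in §9 of [1].

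## §4. Three or More Choices.

**Theorem 2.** *Fix $n\ge2$, $S\ge3$, and rational numbers $M>1$ and $0<p<1$. There are rational vectors $r_{ij}\in[0,1]^n$ and two tables of nonnegative rational numbers $p^0_{ij}$, $p^1_{ij}$, with row sums $p$ and with $R$ depending only on $n$ and $S$, which have the following property. Let $E_1,\dots,E_{S-1}$ be any closed sets whose union is $\Sigma_M$.*

*(a) For some $\tau\in[0,1]$, equation (1.1) with $p_{ij}=(1-\tau)p^0_{ij}+\tau p^1_{ij}$ satisfies*

$$D_i\cap\Sigma_M=E_i\quad(i<S),\qquad D_S\cap\Sigma_M=\varnothing. \tag{4.1}$$

*(b) Such a $\tau$ can be chosen rational if and only if all the $E_i$ are effectively closed.*

By Theorem 1, three choices cannot be replaced by two.

The idea of the proof is as follows. Along a geometric progression of states, a suitable equation (2.2) becomes a scalar recurrence. The last choice supplies its initial values, which determine the direction of $x$. The first two choices carry out a computation that tests whether $x$ lies outside each $E_i$. Terms of small weight, which look forward along the progression, bring the results back to the state $x$ itself.

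We first construct such a recurrence with coefficients of both signs. A linear change of the unknown function will then make all coefficients nonnegative without altering any decision.

## §5. Arbitrary Linear Returns.

In (1.1) the return is tied to the depletion of the mines. The following lemma frees us from this restriction.

**Lemma 1.** *Let $0<p<1$. If the operators in (2.2) have nonnegative coefficients and size at most $p/(4n^2)$, there is an equation (1.1), with $\sum_jp_{ij}=p$ for all $i$, which has the same decision regions.*

Proof: By homogeneity we may write $P_ig(x)=\sum_jc_{ij}\,g(d_{ij}\circ x)$ with $\max_kd_{ijk}=1$. Then $\sum_jc_{ij}\le n\|P_i\|\le p/4$. Define $\theta$ by $1-p=\theta\,(1-p/(2n))$, and put $L=\theta|x|-\varepsilon g$, where $g$ solves (2.2). Define $\rho_{ik}$ by

$$\rho_{ik}\,L(e_k)=\theta\Big(\frac p{2n}-P_{ik}\Big)-\varepsilon\,\ell_i(e_k). \tag{5.1}$$

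For small $\varepsilon>0$ we have $0<\rho_{ik}<3p/(4n)$. Give choice $i$ the following outcomes in which the machine survives:

(a) with probability $c_{ij}$, the amounts $d_{ij}\circ x$ remain;

(b) with probability $\rho_{ik}$, only $x_ke_k$ remains;

(c) with probability $p-\sum_jc_{ij}-\sum_k\rho_{ik}$, nothing remains.

Substituting $f=|x|-L$ in the right side of (1.1) gives

$$f_i=p|x|-P_iL-\sum_k\rho_{ik}x_kL(e_k)=(1-\theta)|x|+\varepsilon(\ell_i+P_ig). \tag{5.2}$$

The maximum over $i$ is $f$. Thus $f$ is the solution, and the regions agree. ∎

## §6. A Recurrence Which Recognizes Open Sets.

A *circuit* is a finite sequence of gates. Each gate is the positive part of a rational affine combination of the arguments and of earlier gates. Put $d=n-1$.

**Lemma 2.** *There are an integer $q\ge S$ and a circuit $\Phi:[0,1]^q\times[0,1]\times[0,1]^d\to[0,1]^q$, depending only on $d$ and $S$, with the following property. Set*

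$$y(0)=0,\qquad y(t)=\Phi(y(t-1),\tau,\xi). \tag{6.1}$$

*For any compact sets $F_1,\dots,F_{S-1}\subset(0,1)^d$ there is a $\tau\in[0,1]$ such that, for $\xi\in(0,1)^d$ and $i<S$,*

$$y_i(t)=0\ \text{ for all } t\iff \xi\in F_i. \tag{6.2}$$

*If an algorithm lists the closed rational boxes disjoint from each $F_i$, then $\tau$ can be taken rational.*

Proof: Let $\sigma(t)=t^+-(t-1)^+$. Following [12], code a finite or infinite stack of bits $c_1c_2\cdots$ by $u=\sum(2c_j+1)4^{-j}$. Then $\sigma(4u)$ indicates whether the stack is nonempty, and its top bit is $c_1=\sigma(4u-2)$. Removing that bit gives $\sigma(4u-2c_1-1)$, and pushing $c$ gives $(u+2c+1)/4$.

Consider a machine with finitely many control states and stacks, which begins by loading $\tau$ into its first stack. Give it also real variables $\zeta_1,\dots,\zeta_d$, which the control never reads, and three kinds of special instruction:

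(a) set $\zeta=\xi$;

(b) replace $\zeta_l$ by $\sigma(2\zeta_l-c/2)$, for a specified $l$ and $c\in\{0,1,2\}$;

(c) set $y_i=\min_l\min(\zeta_l,1-\zeta_l)$, for a specified $i<S$.

Every elementary operation is a circuit. Represent the control state by indicators, with all zeros for the initial state. The indicator $b$ of each combination of control state and stack tests is a circuit. For $u\in[0,1]$ we have $bu=(u+b-1)^+$. Summing over the combinations shows that one step of the machine is a circuit. We apply $\sigma$ to its outputs so that they lie in $[0,1]$ for all arguments.

Instruction (b) fixes $0$ and $1$. After (a), and $r$ applications of (b) to the coordinate $l$ with digits $c_1,\dots,c_r$, we have $0<\zeta_l<1$ exactly when

$$a<\xi_l<a+2^{-r},\qquad a=\sum_{j=1}^r c_j2^{-j-1}. \tag{6.3}$$

Here $a$ can be any multiple of $2^{-r-1}$ in $[0,1-2^{-r}]$. Products of these intervals, which we call basic boxes, form a base for the topology of $(0,1)^d$. For each basic box and each $i$, there is thus a finite string of special instructions which makes $y_i$ positive exactly when $\xi$ lies in the box.

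We choose the machine to be universal. It reads a self-delimiting Turing program from its first stack and simulates it on the other stacks. The program may read the rest of the first stack and may issue special instructions.

To obtain (6.2) it suffices to test, for each $i$, exactly those basic boxes whose closures miss $F_i$. For arbitrary sets, let $\tau$ code a program which executes the instructions it reads, followed by the countable list of these tests. If an algorithm lists the boxes, a finite program issues the tests, and $\tau$ is rational. ∎

## §7. A System of Registers.

We next express (6.1) by means of registers $v_1,\dots,v_N$, governed by rules of the form

$$v_a:=\Big[\beta_a-\sum_{b\ne a}\gamma_{ab}v_b\Big]^+,\qquad \gamma_{ab}\ge0. \tag{7.1}$$

A *pass* executes the rules in order, each using the most recent values. Passes are numbered $t=0,1,2,\dots$. The registers form the six groups below. The last two groups depart slightly from the form (7.1).

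(a) $v_1:=[\tau]^+$.

(b) $\chi:=[1-2\omega]^+$, and then $\omega:=[1]^+$.

(c) For each $l\le d$: $\ \bar\xi_l:=[1-\xi_l-\chi/2]^+$, and then $\xi_l:=[1-\bar\xi_l]^+$.

(d) Registers which replace $y$ by $\Phi(y,v_1,\xi)$. For each argument $u$ of $\Phi$, first compute $\bar u:=[1-u]^+$ in a new register. Scale the internal gates by positive rational constants so that their values lie in $[0,1]$. Give each gate a register $u$, followed by $\bar u:=[1-u]^+$. Write every positive multiple $\gamma u$ occurring in a gate as $\gamma-\gamma\bar u$. Finally set $y_j:=[1-\bar u_j]^+$, where $u_j$ is the $j$th output gate.

(e) For each $i<S$: $\ h_i:=[\tfrac12-\tfrac14\bar u_i-\eta\,\bar h_i']^+$, and then $\bar h_i:=[1-h_i]^+$. Here $0<\eta\le\frac14$, and $\bar h_i'$ is the value of $\bar h_i$ in the *next* pass.

(f) $v_N:=\max_{2\le i<S}\,[1-\bar h_1-h_i]^+$.

Inside every bracket of (d), (e) and (f) we also subtract $(|\beta_a|+1)\chi$, where $\beta_a$ is the constant term. Apart from $\tau$ and $\eta$, all constants are rational and depend only on $n$ and $S$.

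Suppose that pass $0$ starts from empty registers, and that an error $O(\delta)$ is added inside every bracket. For small $\delta$ the result is

$$v_1=\tau+O(\delta),\qquad \chi,\ \omega=1+O(\delta),\qquad \xi_l,\ \bar\xi_l=\tfrac12+O(\delta). \tag{7.2}$$

All the remaining registers are exactly zero, because of the terms in $\chi$.

Suppose that the later passes are free of error. Then $\chi=0$ and $\omega=1$ from pass $1$ on. The vector $\xi$ keeps the value it received in pass $0$, and $y$ follows (6.1). The rules (e) are satisfied for $t\ge1$ by

$$h_i(t)=\frac{\frac14-\eta}{1-\eta}+\frac14\sum_{j=0}^{\infty}\eta^j\,y_i(t+j), \tag{7.3}$$

and all values in these passes lie in $[0,1]$.

Thus the errors of pass $0$ survive only in $\xi$. We shall use them to tell the system what $x$ is.

## §8. Reduction to One Equation.

Put $\pi_0=0$, and $\pi_a=10^a$ for $1\le a\le N+1$. Let $\alpha=\pi_{N+1}$ and $T=10^{N+2}$. The value of $v_a$ in pass $t$ will occupy position $tT+\pi_a$ of a sequence. The positions $tT$ and $tT+\alpha$, $t\ge0$, will hold a reference value, and are called *clocks*. Clocks and register positions are *active*. The other positive positions are *idle*.

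A combination of $\pi_1,\dots,\pi_{N+1}$ with integer coefficients of absolute value at most $4$ is divisible by $T$ only if all coefficients vanish. For $a\ne b$ in $\{0,\dots,N+1\}$, let $\langle a,b\rangle$ be the residue of $\pi_a-\pi_b$ in $\{1,\dots,T-1\}$. These residues are distinct even numbers, which we call *links*.

We form polynomials in a variable $s$. Let $\Omega$ be the sum of $s^k$ over the $k\in\{1,\dots,T-1\}$ which are not links. For $1\le a<N$, omitting the terms in $\eta$, put

$$\Gamma_a=\beta_as^{\langle a,0\rangle}-\sum_b\gamma_{ab}s^{\langle a,b\rangle}.$$

Define $\Gamma_{N,i}$ in the same way from the $i$th bracket of (f). Set

$$K_2^0=s^{\alpha}+s^{T-\alpha}+\sum_{a<N}\Gamma_a+\Gamma_{N,2}-B\Omega,\qquad K_i^0=\Gamma_{N,i}-B\Omega\quad(2<i<S). \tag{8.1}$$

Here $B=4B_0+1$, where the integer $B_0$ bounds the sum of the absolute values of the coefficients at links, for every $i$ and every $\tau\in[0,1]$.

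Write $\pi(u)$ for the number $\pi_a$ belonging to a register $u$. The forward terms of (e) are represented by

$$J=\sum_{i<S}s^{\,\pi(h_i)-\pi(\bar h_i)-T}.$$

Its exponents are distinct and lie between $-2T$ and $-T$. Put $K_2=K_2^0-\eta J$, and $K_i=K_i^0$ for $2<i<S$.

Now let $s$ act on $\mathcal H$ by $(sw)(x)=w(\mu\circ x)$, where

$$0<4nM^2\mu_n<\mu_k<\delta\qquad(k<n). \tag{8.2}$$

The size of each $K_i^0$ is $O(\delta)$. Here and below the implied constants depend only on $n$ and $S$. Once $\mu$ is fixed, we take $\eta$ so small that $\eta J$ and $\eta s^{-2T}$ have size at most $\delta$.

Let $m^*=T+\pi_N$, the position of the last register in pass $1$. Our equation is

$$w=\max\,(0,\ K_2w,\ \dots,\ K_{S-1}w,\ \ell),\qquad \ell(x)=\sum_{k<n}\mu_k^{-m^*}x_k-\frac{\mu_n^{-m^*}x_n}{2M}. \tag{8.3}$$

For small $\delta$ it is of the form (2.2), with $S$ choices numbered in the order written.

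## §9. The Solution along an Orbit.

Fix $x\in\Sigma_M$, and let $x^{(m)}$ have the coordinates $\mu_k^{m^*-m}x_k$, for $m\in\mathbb Z$. Thus $x^{(m^*)}=x$. On the sequence $w_m=w(x^{(m)})$, the operator $s$ acts by $(sw)_m=w_{m-1}$. Put

$$\lambda_m=\ell(x^{(m)})=\sum_{k<n}\mu_k^{-m}x_k-\frac{\mu_n^{-m}x_n}{2M}. \tag{9.1}$$

By (8.2), the last term is at most half the sum preceding it when $m\le0$, and exceeds that sum when $m\ge1$. Hence

$$0<\lambda_{m-j}\le2\delta^j\lambda_m\quad(m\le0,\ j\ge0),\qquad \lambda_m<0\quad(m\ge1). \tag{9.2}$$

**Lemma 3.** *For sufficiently small $\delta$, the solution of (8.3) is as follows.*

*(a) $w_m=\lambda_m$ for $m\le0$, and $w_m=0$ at idle positions.*

*(b) All clocks after position $0$ have the same value $z=(1+O(\delta))w_0$.*

*(c) $w_{tT+\pi_a}=z\,v_a(t)$, where the $v_a(t)$ are the register values described in §7, for some $\xi=\xi(x)\in(0,1)^d$.*

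*In particular, the optimal choices at $x$ are exactly the $i<S$ which minimize $h_i(1)$.*

Proof: We construct a sequence with these properties and verify (8.3) along the orbit. Set $w_m=\lambda_m$ for $m\le0$.

Consider a position $m>0$. Suppose that all earlier terms lie in $[0,2w_0]$, that earlier idle terms vanish, and that earlier clocks are at least $w_0/2$. We make three observations about $(K_i^0w)_m$.

*Negative positions.* Their contribution is $O(\delta)w_0$, and it vanishes for $m\ge T$. If $m<T$ is even, then $m+1$ is not a link. The contribution is then $(-B+O(\delta))w_{-1}$, which is negative.

*Idle positions.* If $m$ is idle, then $(K_i^0w)_m\le0$. There are three cases, with congruences taken modulo $T$.

1. The residue of $m$ is not a link. The latest clock of the form $tT$ then contributes at most $-Bw_0/2$. The positive contributions total at most $2B_0w_0$, which is smaller.
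2. $m\equiv\pi_a-\alpha$ with $0\le a\le N$. Then $m>\alpha$. The latest clock of the form $tT+\alpha$ lies at a distance congruent to $\pi_a-2\alpha$. This is not a link, so the same estimate applies.
3. $m\equiv\pi_a-\pi_b$ with $1\le b\le N$ and $a\ne b$. Positive coefficients occur only at exponents $k\equiv\pm\alpha$ or $k\equiv\pi_c$. For such $k$, the expression for $m-k$ contains $\pi_b$ with a negative coefficient, so $m-k$ is not active. Hence no position $\ge0$ contributes positively. Since $m$ is even, the negative positions contribute at most zero.

*Active positions.* If $m$ is active, every active position among the preceding $T-1$ is joined to $m$ by its own link. Leave aside the negative positions. Then $(K_2^0w)_m$ equals the preceding clock if $m$ is a clock. If $m=tT+\pi_a$, it equals the bracket of the rule for $v_a$, without the term in $\eta$ and with $\beta_a$ multiplied by $w_{tT}$. For $i>2$, the expression $(K_i^0w)_m$ gives the $i$th bracket of (f) at the last register, and zero at the other active positions.

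For $0<m<T$ define $w_m=\max(0,\max_i(K_i^0w)_m)$. By induction, the observations apply at each step. Idle terms vanish, $z=w_\alpha=(1+O(\delta))w_0$, and the registers execute pass $0$ with errors $O(\delta)$. Thus the numbers $v_a(0)=w_{\pi_a}/z$ satisfy (7.2) and vanish in groups (d)–(f). For $m\ge T$ define $w_m$ by (a)–(c), using the error-free passes of §7.

The observations now verify (8.3) at every $m>0$, except for the effect of $-\eta J$. This term is never positive, so it changes nothing at idle positions. Among active positions it reaches only the registers $h_i$. There it supplies the forward term of (e), and in pass $0$ it only lowers a bracket which is already negative. The last choice is excluded by $\lambda_m<0$.

For $m\le0$, (9.2) gives $(K_iw)_m\le O(\delta)\lambda_m<\lambda_m$. So (8.3) holds there also.

The ratios $w_m/|x^{(m)}|$ are bounded. On sequences with this property, (8.3) is a contraction in the norm $\sup|w_m|/|x^{(m)}|$. Our sequence is therefore the restriction of the solution to the orbit.

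At $m^*$, choice $i<S$ has the value $z\,(h_1(1)-h_i(1))$, which is zero for $i=1$. Choice $S$ has a negative value. This proves the last assertion. ∎

**Lemma 4.** *For every sufficiently small $\delta$, a rational $\mu$ satisfying (8.2) can be chosen so that $x\mapsto\xi(x)$ is one-to-one on $\Sigma_M$. The coordinates of this map are quotients of rational linear forms with a common positive denominator. They do not depend on $\tau$ or $\eta$.*

Proof: Let $I$ consist of $\alpha$ and the positions of groups (b) and (c) in pass $0$. For $m\in I$ we have $w_m=(K_2^0w)_m$. The only positions which contribute are those $\le0$ and earlier members of $I$.

Write $K_2^0=\sum\kappa_ks^k$. It follows that $w_m=\sum_{j\ge0}G_{m,j}\lambda_{-j}$, where the polynomial $G_m(s)=\sum_jG_{m,j}s^j$ is the sum of

$$\sum_{j\ge0}\kappa_{m+j}s^j \tag{9.3}$$

and a rational linear combination of the $G_{m'}$ with $m'\in I$, $m'<m$.

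Since $\kappa_{T-1}=-B$, the polynomial (9.3) has degree exactly $T-1-m$. These degrees are distinct, so the $G_m$ are linearly independent. They do not involve $\mu$ or $\eta$. Nor do they involve $\tau$, which occurs only in $\kappa_{\pi_1}$, because $\pi_1$ precedes every member of $I$.

By (9.1),

$$w_m=\sum_{k<n}G_m(\mu_k)\,x_k-\frac{G_m(\mu_n)\,x_n}{2M}. \tag{9.4}$$

Let $m$ range over the $n$ positions $\alpha,\pi(\xi_1),\dots,\pi(\xi_d)$. By linear independence, $\det[G_m(\mu_k)]$ is a nonzero polynomial in $\mu$. It is therefore nonzero at some rational point of the open set (8.2). At such a point the $n$ forms (9.4) determine $x$. Their ratios $\xi_l=w_{\pi(\xi_l)}/w_\alpha$ then determine $x$ within $\Sigma_M$. ∎

## §10. Proof of Theorem 2.

Choose $\delta$ small in terms of $n$, $S$ and $p$. Then choose $\mu$ by Lemma 4, and then a rational $\eta$ as in §8. None of these choices involves the sets $E_i$.

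The sets $F_i=\xi(E_i)$ are compact. Take $\tau$ from Lemma 2. By (6.2), (7.3) and Lemma 4, for $x\in\Sigma_M$ we have

$$h_i(1)\ge\frac{\frac14-\eta}{1-\eta},$$

with equality exactly when $x\in E_i$. Since the $E_i$ cover $\Sigma_M$, equality holds for some $i$. Lemma 3 now shows that the regions of (8.3) satisfy (4.1).

It remains to remove the negative coefficients. As in Poincaré's treatment of the rule of signs [13], we multiply by an auxiliary polynomial. Put $K_1=K_S=0$, $\ell_S=\ell$, and $\ell_i=0$ for $i<S$. Let

$$C=(1+s)(Bs+\eta s^{-2T}),\qquad P_i=K_i+C(1-K_i),\qquad g=(1-C)^{-1}w. \tag{10.1}$$

The sizes of $C$ and $P_i$ are $O(\delta)$, so the inverse exists. Since $1-P_i=(1-K_i)(1-C)$,

$$\ell_i+P_ig-g=\ell_i+K_iw-w. \tag{10.2}$$

Hence $g$ solves (2.2), with the same regions as (8.3).

We claim that each $P_i$ has nonnegative coefficients. This is clear for $P_1=P_S=C$. Let $1<i<S$. The polynomial $1-K_i^0$ has constant term $1$, coefficient $B$ at every odd exponent below $T$, and no coefficient below $-B_0$. Therefore, coefficient by coefficient,

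$$(1+s)(1-K_i^0)\ \ge\ 1+s+\dots+s^T,$$

and so

$$C(1-K_i)\ \ge\ C(1-K_i^0)\ \ge\ B\sum_{k=1}^{T+1}s^k+\eta\sum_{k=-2T}^{-T}s^k. \tag{10.3}$$

The right side dominates every negative coefficient of $K_i$. This proves the claim. For small $\delta$, Lemma 1 now gives an equation (1.1) satisfying (4.1).

We must check how this equation depends on $\tau$. The exponents of the $P_i$ lie between $-4T$ and $T+1$. Thus the fractions $r_{ij}$ form a fixed rational list, whose length depends only on $n$ and $S$. The coefficients of the $P_i$ are rational affine functions of $\tau$.

On the axes, (8.3) gives $w(e_k)=\ell(e_k)^+$. Hence $g(e_k)=\ell(e_k)^+/(1-C(\mu_k))$ is rational and independent of $\tau$. Choose one rational $\varepsilon$ in Lemma 1 which serves for both $\tau=0$ and $\tau=1$. By (5.1), all probabilities are then rational affine functions of $\tau$, nonnegative on $[0,1]$. This proves (a).

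The necessity in (b) was shown in §2. Conversely, let the $E_i$ be effectively closed. By Lemma 4, the inverse image under $\xi$ of a closed rational box is a compact rational polytope. It misses $E_i$ exactly when finitely many of the boxes listed for the complement of $E_i$ cover it. For each finite list this is decidable. We can therefore list the closed rational boxes disjoint from $F_i$, and Lemma 2 gives a rational $\tau$. ∎

## §11. Some Consequences.

Take two mines and three choices, and consider the slopes $1\le x_2/x_1\le2$. By Theorem 2(b), each of the following occurs for an equation with rational coefficients.

(a) The switching slopes form a Cantor set of positive measure. Start from a computable construction of such a set. Let $E_1$ omit the gaps of odd generation and $E_2$ those of even generation.

(b) There is one switching slope, and it is any prescribed computable number in $(1,2)$, such as $\pi/2$.

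(c) No algorithm selects an optimal choice at every rational state. Take a computable sequence of disjoint open rational intervals and two disjoint, recursively inseparable, recursively enumerable sets of indices. Let $E_1$ and $E_2$ omit the corresponding intervals. An optimal selection at the midpoints would separate the two sets.

With three mines, an affine copy of the Mandelbrot set is the part in $\Sigma_M$ of a decision region of a rational equation. Indeed, the escape of an orbit can be certified in finitely many steps, so that set is effectively closed.

The construction applies equally to problems of learning. Suppose that one of $n$ hypotheses is true, with prior probabilities $x$. Each of $S$ arms has finitely many observable outcomes, whose law depends on the hypothesis. Trials are independent given the hypothesis. The reward depends on the arm and the outcome, and is discounted by $\beta$.

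**Theorem 3.** *Let $n\ge2$ and $S\ge3$, and let $M>1$ and $0<\beta<1$ be rational. For any closed sets $E_1,\dots,E_{S-1}$ with union $\Sigma_M$, there is such a bandit problem in which the sets $D_i$ of priors where arm $i$ is optimal satisfy (4.1). Its data can be taken rational if and only if the $E_i$ are effectively closed.*

Proof: Take $\ell_i$, $P_i$ and $g$ from §10 with $p=\beta$, and write $P_i$ as in Lemma 1. Under hypothesis $k$, let arm $i$ give outcome $j$ with probability $c_{ij}d_{ijk}/\beta$ and with reward zero. With the remaining probability $\rho_{ik}=1-P_{ik}/\beta>0$, let it give an outcome which reveals $k$, with reward $\ell_i(e_k)/\rho_{ik}-\beta g(e_k)$.

The return from using arm $i$ once and continuing with value $g$ is then $\ell_i+P_ig$. Hence $g$ is the optimal value, and the regions are as required. The last assertion follows as in Theorem 2, since every such bandit problem has an equation of the form (2.2). ∎

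With two arms, Theorem 1 applies. With three, two hypotheses already allow an arbitrary closed set of priors in $\Sigma_M$.

## §12. The Continuous Version.

We extend the continuous process of [1] to any number of mines and choices. Choice $i$ has a breakdown rate $q_i>0$ and a vector of extraction rates $r_i\ge0$. A policy consists of measurable functions $\phi_i(t)\ge0$ with sum one. The amounts remaining and the probability of survival obey

$$\frac{dx_k}{dt}=-x_k\sum_i\phi_ir_{ik},\qquad \frac{dp}{dt}=-p\sum_i\phi_iq_i,\qquad p(0)=1. \tag{12.1}$$

Let $f(x)$ be the supremum of $\int_0^\infty p\sum_i\phi_i\,(r_i\cdot x)\,dt$. The equation obtained formally in §13 of [1] becomes

$$\max_iA_i(x)=0,\qquad A_i=r_i\cdot x-q_if-\sum_kr_{ik}x_k\frac{\partial f}{\partial x_k}. \tag{12.2}$$

Put $a_i=r_i/q_i$. The regions of the ratio rule are the convex polyhedral sets

$$C_i=\{x\in\Sigma:\ a_i\cdot x\ge a_j\cdot x\ \text{ for all } j\}.$$

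**Theorem 4.** *For any $n$ and $S$, the following hold in the open orthant.*

*(a) An optimal policy exists, $f$ is continuously differentiable, and (12.2) holds. A policy is optimal if and only if, at almost every time, it uses only choices whose regions $D_i=\{A_i=0\}$ contain the current state.*

*(b) There is a homeomorphism $H$ of $\Sigma$ onto itself such that $H(D_i\cap\Sigma)=C_i$ for every $i$.*

Proof: Measure time by $-\log p$. A policy then corresponds to a Lipschitz path $z(t)$, with $z(0)=0$ and with velocity in the convex hull of the $a_i$. The amount remaining in mine $k$ is $x_ke^{-z_k(t)}$. The expected amount left at breakdown, under best play, is

$$L(x)=|x|-f(x)=\inf_z\sum_kx_kc_k[z],\qquad c_k[z]=\int_0^\infty e^{-t-z_k(t)}\,dt. \tag{12.3}$$

The paths form a convex set, which is compact under locally uniform convergence, and $c[z]$ is continuous on it. So the infimum is attained. As in the theory of search [14], the functional is strictly convex in $z$. The minimizing path $z^x$ is therefore unique, and by compactness it depends continuously on $x$. The inequalities

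$$(x'-x)\cdot c[z^{x'}]\ \le\ L(x')-L(x)\ \le\ (x'-x)\cdot c[z^x]$$

show that $L$ is continuously differentiable, with gradient $c[z^x]$.

Return to the original time. Along any policy, the yield so far plus $p(t)f(x(t))$ has derivative $p\sum\phi_iA_i$. The principle of optimality on $[0,h]$ states that the supremum over policies of the integral of this derivative is zero. Dividing by $h$ and letting $h\to0$ gives (12.2). The total yield of a policy is $f(x)+\int_0^\infty p\sum\phi_iA_i\,dt$. This proves (a).

Define

$$H_k(x)=\frac{x_k}{L}\,\frac{\partial L}{\partial x_k}=\frac{x_k\,c_k[z^x]}{L(x)}. \tag{12.4}$$

This maps $\Sigma$ continuously into itself, and $A_i=q_i\,(L\,a_i\cdot H-f)$. By (12.2), $x\in D_i$ exactly when $H(x)\in C_i$. We must show that $H$ is a homeomorphism.

Let $\Psi(u)=\log L(e^{u_1},\dots,e^{u_n})$, whose gradient is $H$. Given $u$ and $u'$, let $z$ and $z'$ be the minimizing paths, and use $(z+z')/2$ at the midpoint. The Cauchy–Schwarz inequality gives

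$$\Psi\Big(\frac{u+u'}2\Big)\le\frac{\Psi(u)+\Psi(u')}2. \tag{12.5}$$

Thus $\Psi$ is convex. Equality in (12.5) forces $u_k-z_k(t)-u_k'+z_k'(t)$ to be independent of $k$ and $t$. At $t=0$ this says that the two states are proportional. If $H$ takes the same value at the two states, then $\Psi$ is affine between $u$ and $u'$, so equality does hold. Hence $H$ is one-to-one on $\Sigma$.

By invariance of domain, $H$ is open. If $\bar a=\max a_{ik}$, then $1/(1+\bar a)\le c_k\le1$. The ratios $H_k/x_k$ therefore lie between $1/(1+\bar a)$ and $1+\bar a$ on $\Sigma$. It follows that $H$ is proper, so its image is also closed in $\Sigma$. Since $\Sigma$ is connected, $H$ is onto. ∎

In particular, every nonempty region is contractible. With two mines, each choice occupies at most one sector, and the sectors occur in the order given by the ratio rule.

In the three-choice problem of [1], the sign of the quantity called $D$ there tells on which side of the line through $a_1$ and $a_2$ the point $a_3$ lies. This accounts for the two diagrams found in that paper. Moreover, if an optimal path stays on its ray, all the $z_k$ are equal, and (12.4) gives $H(x)=x$. This explains why the absorbing boundary in [1] obeys the ratio rule exactly, while the other boundary need not.

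## §13. General Remarks.

The two positive results rest on different facts. With two choices, the operations commute and the interchange identity (3.1) involves only one unknown difference. In the continuous process, two policies can be averaged. With three discrete choices neither argument is available. Theorem 2 shows that, away from the boundary of the orthant, no general property of an individual region remains except that it is a closed cone.

The limits of Theorem 2 should be kept in view. It prescribes the diagram on $\Sigma_M$, for arbitrarily large $M$, and not on the whole simplex. It spends one choice on starting the recurrence. It uses many outcomes, some of which exhaust a mine, as (1.2) permits. It therefore makes no assertion about the special three-choice equation with one outcome per choice discussed in [2] and in Chapter II of [3].

Finally, the theorem concerns exact optimality. The differences between the first $S-1$ choices on $\Sigma_M$ are very small in our construction, and simple policies may well be nearly optimal.
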